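# Tight bounds on dimension reduction for (2+ε)-approximate ℓ-center clustering with input points as centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowaluk, Lingas and Persson obtain $(2+\epsilon)$-approximations for $\ell$-center clustering and minimum-diameter $\ell$-clustering of $n$ points by running Gonzalez' algorithm after a random projection to $O(\epsilon^{-2}\log n)$ dimensions. We study how far this dimension can be lowered. As in their work, the centers are input points selected from the projected data, and they are compared with the best unrestricted centers.

In the Euclidean $\mathbb R^d$, for $\ell\ge3$ and failure probability $\delta\le 1/10$, the optimal dimension over all data-independent linear maps and all selection algorithms is
$$\Theta\big(\min\{d,\ \epsilon^{-1}\log n+\epsilon^{-2}\log(\ell/\delta)\}\big).$$
Thus a factor $1/\epsilon$ can be saved when $\ell/\delta\le n^{\epsilon}$, and never more. The saving is attained by a new polynomial-time algorithm, and Gonzalez' algorithm does not attain it.

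In Hamming spaces, for their random $\pm1$ matrix and algorithms that see only the projected points, $\Omega(\epsilon^{-2}\log n)$ dimensions are necessary already for two centers. For minimum-diameter clustering and small fixed $\epsilon$, the same bound holds for polynomial-time algorithms unless NP = RP, although $O(\log n)$ dimensions suffice for exhaustive search.

**Keywords:** Euclidean space, Hamming space, clustering, dimension reduction, approximation algorithm, lower bound

## 1 Introduction

High dimensional data are often projected to a space of smaller dimension before they are clustered. We consider two classical objectives for a set $P$ of $n$ points. In *$\ell$-center clustering*, $P$ is to be covered by $\ell$ balls of the smallest common radius. In *minimum-diameter $\ell$-clustering*, $P$ is to be split into $\ell$ parts whose largest diameter is as small as possible. Gonzalez' farthest-point traversal approximates both within a factor $2$ [8], and a better factor is NP-hard to achieve in general metric spaces [7, 8].

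Kowaluk, Lingas and Persson [15] recently accelerated this traversal in Euclidean and Hamming spaces. They multiply the points by a random $\pm1$ matrix with $k=O(\epsilon^{-2}\log n)$ rows [1] and cluster the images, which gives a $(2+\epsilon)$-approximation in $O(nk(d+\ell))$ time. Their general method accepts any *conservative* subroutine, i.e., one whose centers are among the points it is given, because such centers can be mapped back. Two points and one center show that a conservative solution cannot guarantee a factor below $2$. We ask how large $k$ must be to come within $\epsilon$ of this limit.

The bound $O(\epsilon^{-2}\log n)$ is optimal for preserving all distances [11, 14, 16], but clustering may need less. For the $\ell$-means and $\ell$-median objectives, $O(\epsilon^{-2}\log(\ell/\epsilon))$ dimensions suffice [17]. For $\ell$-center clustering, Jiang, Krauthgamer and Sapir obtain a factor $O(\alpha)$ with $O(\alpha^{-2}\log n+\log\ell)$ dimensions [12], which does not address factors close to $2$. Lower bounds for Gaussian maps and sum objectives appear in [4, 13, 18]. They show that the optimum of the projected instance can be misleading. To answer our question, one has to consider every way of processing the projected points.

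### 1.1 Our contributions

First, we prove that for $\ell\ge3$ in a Euclidean space of sufficiently high dimension, every data-independent linear map needs $\Omega(\epsilon^{-1}\log n+\epsilon^{-2}\log(\ell/\delta))$ dimensions, where $\delta$ is the failure probability. The subroutine may know the map and have unlimited time. In particular, the dimension in [15] is optimal for the failure probability $1/n$ used there, and also whenever $\ell=n^{\Omega(1)}$.

Next, we match this bound with the matrix of [15] and a new polynomial-time subroutine. For constant $\ell$ and $\delta$, it achieves the factor $2+\epsilon$ from a projection that may distort distances by $1\pm\Theta(\sqrt\epsilon)$. An example shows that Gonzalez' algorithm cannot do so.

Finally, we show that for this matrix, and subroutines that see only the images, no such saving is possible in Hamming spaces. For $\ell$-center clustering, the projection lacks the necessary information. For minimum-diameter clustering, the information is present but cannot be used in polynomial time unless NP = RP. Table 1 summarizes the bounds.

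| problem | metric | map, subroutine | dimension | reference |
|---|---|---|---|---|
| $\ell$-center, min-diam. | Euclid., Ham. | $\pm1$, Gonzalez | $O(\epsilon^{-2}\log n)$ | [15] |
| $\ell$-center, $\ell\ge3$ | Euclidean | any linear, any | $\Omega(\epsilon^{-1}\log n+\epsilon^{-2}\log\ell)$ | Theorem 1 |
| 3-center | Euclidean | $\pm1$, Gonzalez | $\Omega(\epsilon^{-2}\log n)$ | Theorem 2 |
| $\ell$-center | Euclidean | $\pm1$, polynomial time | $O(\epsilon^{-1}\log n+\epsilon^{-2}\log 2\ell)$ | Theorem 3 |
| 2-center | Hamming | $\pm1$, any | $\Omega(\epsilon^{-2}\log n)$ | Theorem 4 |
| min-diam. | Hamming | $\pm1$, polynomial time | $\Omega(\epsilon^{-2}\log n)$ unless NP = RP | Theorem 5 |

*Table 1. Target dimension for the factor $2+\epsilon$ with success probability $9/10$, for small $\epsilon$ and large $d$. In the last two rows, the subroutine sees the images but not the matrix.*

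### 1.2 Techniques

Our lower bounds hide a few slightly displaced points among many ordinary ones. The upper bound uses the curvature of Euclidean balls. All points of a unit ball at distance at least $2-\gamma$ from one of its points lie in a region of diameter $O(\sqrt\gamma)$. Consider the points not yet known to be covered. If they are spread out, a random one among many separated points probably belongs to an optimal cluster without a center. Otherwise they are close to a few representatives, and only the distances between the representatives have to be measured accurately.

Several ingredients come from earlier work. The instance of distant pairs in Lemma 1 follows [13, 18]. Treating a linear sketch as a Gaussian testing problem is a standard method, see [3], and our use of Fact 4 follows [9]. Random choices among far points occur in [5], and the description of a point by its displacement from a nearby one occurs in [10]. Section 6 builds on the reduction from vertex cover by subdivided edges in [7].

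### 1.3 Paper organization

Section 2 fixes the model. Sections 3 and 4 give the Euclidean lower and upper bounds. Sections 5 and 6 treat the two problems in Hamming spaces. Section 7 discusses what remains open.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{ham}$ for the Hamming distance. Throughout, $\epsilon\in(0,1/2]$, $\delta\in(0,1/10]$ and $\ell<n$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

The *cost* of a set of centers is the largest distance from an input point to its nearest center. The optimum allows any $\ell$ centers in the underlying space.

A *scheme of dimension $k\ge1$* consists of a random linear map $f:\mathbb R^d\to\mathbb R^k$, independent of the input, and a possibly randomized subroutine. The subroutine receives $f$ and the list of images of the input points, and it returns at most $\ell$ indices. The scheme is an *$(n,\ell,\epsilon,\delta)$-scheme* if, for every input of at most $n$ points, the points with these indices have cost at most $2+\epsilon$ times the optimum with probability at least $1-\delta$.

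A *sign matrix* has independent uniform $\pm1$ entries. A *Gaussian matrix* has independent $N(0,1)$ entries. We use standard Gaussian and binomial tail estimates and the following facts.

**Fact 1** (Achlioptas [1]). *For a $k\times d$ sign matrix $R$, a unit vector $v$ and $\eta\in(0,1)$,*
$$\Pr\big[\,\big|\|Rv\|^2/k-1\big|>\eta\,\big]\le2e^{-k\eta^2/12}.$$

Let KL, $\chi^2$ and TV denote relative entropy, chi-square divergence and total variation distance. None of them increases under randomized processing.

**Fact 2.** *For distributions $\mu,\nu$ and an event $A$, we have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and*
$$\mathrm{KL}(\mu\|\nu)\ge\mu(A)\ln(1/\nu(A))-\ln2 .$$
*If $\Sigma$ has rank $k$, then $\mathrm{KL}(N(0,s\Sigma)\|N(0,\Sigma))=\frac k2(s-1-\ln s)$.*

**Fact 3** (Esseen [6]). *A sum $S$ of $a$ independent uniform signs can be coupled with $Z\sim N(0,1)$ so that $\mathbb E|S-\sqrt a\,Z|\le C$.*

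**Fact 4** (strong data processing [2], see also [9]). *Let $y$ be a uniform binary string, and let $z$ be obtained by flipping each bit independently with probability $\frac12+\epsilon$. For every function $F$ into $\{0,1\}^s$, the mutual information of $z$ and $F(y)$ is at most $4\epsilon^2s\ln2$.*

## 3 Lower bounds for ℓ-center clustering in Euclidean spaces

Let $a_1,a_2,\dots$ be points on a line in $\mathbb R^d$ with spacing $10$.

**Lemma 1.** *Let $2\le m\le(\ell+1)/2$ and $K_1=\epsilon^{-2}\ln(m/\delta)$. If $d\ge CK_1$, then every $(n,\ell,\epsilon,\delta)$-scheme has dimension $k\ge K_1/48$.*

*Proof.* For $J\in[m]$, define a random input with $\ell+1$ points. It consists of the pairs $\{a_j,\ a_j+s_jg_j\}$, $j\in[m]$, and $\ell+1-2m$ further points $a_j$. The vectors $g_j\sim N(0,I/d)$ are independent, $s_J=1$, and $s_j=s:=1+2\epsilon$ for $j\ne J$. Write $\Pr_J$ for probabilities on this input.

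With probability at least $1-\delta$, all $\|g_j\|$ lie within $1\pm\epsilon/4$. The optimum is then at most $(1+\epsilon/4)/2$, so a successful output has cost at most $1+\epsilon$. Every pair other than the $J$-th has length at least $(1+2\epsilon)(1-\epsilon/4)>1+\epsilon$. Hence the first point omitted by the output lies in the $J$-th pair with probability at least $1-2\delta$.

Let $A_j$ be the event that this point lies in the $j$-th pair. Some $j\ne1$ has $\Pr_1[A_j]\le2\delta/(m-1)\le4\delta/m$, whereas $\Pr_j[A_j]\ge0.8$. For a fixed $f$, the two distributions of images differ only in the scales of two independent Gaussian vectors of rank at most $k$. Fact 2 gives
$$0.8\ln\frac m{4\delta}-\ln2\le\frac k2\,(s^2+s^{-2}-2)\le8\epsilon^2k .$$
Since $m/\delta\ge20$, the left side is at least $\frac16\ln(m/\delta)$. ∎

**Lemma 2.** *Let $\ell\ge3$, $10^4\le m\le(n-\ell)/4$ and $K_2=\epsilon^{-1}\ln m$. If $d\ge CK_2$, then every $(n,\ell,\epsilon,\delta)$-scheme has dimension $k\ge K_2/1280$.*

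*Proof.* Let $u$ be a uniformly random unit vector, and let $\sigma=\sqrt\epsilon/4$. A *dumbbell* at $a$ consists of two clouds, one with $m$ points $a+u+\sigma g$ and one with $m$ points $a-u+\sigma g$. Each point has its own independent $g\sim N(0,I/d)$. To *stretch* the dumbbell, move a uniformly random point of the first cloud by $2\epsilon u$ and an independently chosen point of the second cloud by $-2\epsilon u$.

The input consists of dumbbells at $a_1$ and $a_2$ and of $\ell-3$ further points $a_j$. One of the two dumbbells, chosen by a fair coin, is stretched.

With probability at least $0.9$, all vectors $g$ satisfy $\|g\|^2\le2$ and $|\langle g,u\rangle|\le\sigma$. Assume this. The unstretched dumbbell lies in a ball of radius $\sqrt{1+4\sigma^2}\le1+\epsilon/8$. Each cloud of the stretched one lies in a ball of radius $\epsilon+\sqrt2\sigma<1$. Thus a successful output has cost at most
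$$(2+\epsilon)(1+\epsilon/8)<2+\tfrac32\epsilon .$$

Every point of the stretched dumbbell is at distance at least $2+2\epsilon-2\sigma^2>2+\frac32\epsilon$ from the moved point of the opposite cloud. A successful output therefore has two centers in this dumbbell, one in the other, and one at each further point. So the scheme guesses the coin with probability at least $0.8$.

Suppose that $k<K_2/1280$, and reveal $u$ to the subroutine. Let $\Pi$ be the orthogonal projection onto $(\ker f)^\perp$, so that $f(x)$ is determined by $\Pi x$. Since $\mathbb E\|\Pi u\|^2\le k/d$, we have $d\|\Pi u\|^2\le10k$ with probability at least $0.9$. Fix such $f$ and $u$.

Let $L$ be the likelihood ratio of the projection of a moved point to that of an ordinary point of the same cloud. For an ordinary point, $\mathbb EL=1$ and
$$\mathbb EL^2=\exp\big(4\epsilon^2d\|\Pi u\|^2/\sigma^2\big)\le e^{640\epsilon k}\le\sqrt m .$$
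The likelihood ratio of a whole stretched cloud to an ordinary one is the average of $m$ independent copies of $L$. Its variance is at most $m^{-1/2}$, so the two clouds have TV distance at most $\frac12m^{-1/4}\le0.05$.

There are four clouds. Hence the two outcomes of the coin give distributions at TV distance at most $0.2$. Overall, the coin is guessed with probability at most $0.9\cdot0.6+0.1<0.8$, a contradiction. ∎

**Theorem 1.** *For $3\le\ell<n$, every $(n,\ell,\epsilon,\delta)$-scheme for the Euclidean $\mathbb R^d$ has dimension*
$$\Omega\big(\min\{d,\ \epsilon^{-1}\log n+\epsilon^{-2}\log(\ell/\delta)\}\big).$$

*Proof.* A scheme remains valid when $\epsilon$ or $\delta$ is increased. By increasing them continuously and decreasing $m$ in unit steps, we can lower either $K_j$ to an absolute constant without jumping by a factor greater than $2$. So if $d<CK_j$, then either $d=O(1)$ or the corresponding lemma applies with $d/(2C)\le K_j\le d/C$. In all cases, $k=\Omega(\min\{d,K_j\})$ for the original $K_j$.

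Apply Lemma 1 with $m=\lfloor(\ell+1)/2\rfloor$. If $n\le10^{10}\ell^2$, this already proves the theorem. Otherwise, apply also Lemma 2 with $m=\lfloor(n-\ell)/4\rfloor\ge\sqrt n$. ∎

The subroutine used in [15] needs more dimensions.

**Theorem 2.** *Let $\epsilon\le1/12$, $\ell=3$ and $k\le c\,\epsilon^{-2}\ln n$. There is a Euclidean input of at most $n$ points on which Gonzalez' algorithm, started at the first point and run after a sign matrix with $k$ rows, exceeds the factor $2+\epsilon$ with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* Let $m=\lfloor n/2\rfloor-1$, let $e_0,\dots,e_m$ be the standard basis, and let $h=2\sqrt2(1+\epsilon)$. The input consists of $p=-20e_0$, $q=(h-20)e_0$ and the points $\pm(e_0+e_i)$, $i\in[m]$. The centers $p,q,0$ have cost $\sqrt2$. A conservative solution without $q$ has cost at least $h>(2+\epsilon)\sqrt2$.

Let $f=R/\sqrt k$. All $f(e_i)$ are unit vectors, and the numbers $\xi_i=\langle f(e_0),f(e_i)\rangle$ are independent averages of $k$ signs. Binomial anticoncentration gives $\Pr[\xi_i\ge3\epsilon]\ge e^{-O(1+\epsilon^2k)}$. Hence $\xi=\max_i\xi_i\ge3\epsilon$ with probability $1-o(1)$.

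In the image, the squared distance from $p$ to $e_0+e_i$ is $442+42\xi_i$, while its squared distances to the other points are at most $400$. So the second center is a point $e_0+e_i$ with $\xi_i=\xi$. The image of $-(e_0+e_i)$ is then at distance $2\sqrt{2+2\xi}>h$ from its nearest center, and the image of $q$ is at distance $h$. Thus $q$ is not the third center. ∎

## 4 A (2+ε)-approximation for ℓ-center clustering in optimal dimension

The next lemma says that a near-isometry makes almost the same error on nearby vectors.

**Lemma 3.** *Let $f$ be linear on a Euclidean space $V$, with all singular values in $[1-\eta,1+\eta]$, where $\eta<1$. Then $v\mapsto\|f(v)\|-\|v\|$ is $3\eta$-Lipschitz on $V$.*

*Proof.* Write $\|f(v)\|=\|Av\|$, where $A$ is symmetric on $V$ and $\|A-I\|\le\eta$. The function is continuous. At $v\ne0$ its gradient is $Az-v/\|v\|$, where $z=Av/\|Av\|$. We have $\|Az-z\|\le\eta$ and $\big\|z-v/\|v\|\big\|\le2\|Av-v\|/\|v\|\le2\eta$. ∎

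Set $\gamma_i=2^{-i}$, $\eta=\sqrt\epsilon/1200$ and $M=\lceil3\ell^2/\delta\rceil$. Let $h$ be the least integer with $\gamma_h\le\epsilon/16$. We divide the rows of a sign matrix into blocks $R_0,\dots,R_h$ of sizes
$$k_0=\Big\lceil\frac{48}{\eta^2}\ln\frac{24n^4}\delta\Big\rceil,\qquad k_j=\Big\lceil12\Big(\frac{52}{\gamma_j}\Big)^2\ln\frac{12\cdot2^{h-j}(\ell+M)^2}\delta\Big\rceil\quad(j\in[h]),$$
and put $f_j=R_j/\sqrt{k_j}$. For $j\ge1$ we have $k_j=O(4^j(\log(\ell/\delta)+h-j))$, and $4^h=O(\epsilon^{-2})$. So the total number of rows is
$$O\big(\epsilon^{-1}\log n+\epsilon^{-2}\log(\ell/\delta)\big).\tag{1}$$

The following procedure uses only the images of the points. It maintains a list $T$ of centers, a set $X$ of active points, a threshold $\lambda$ and distance estimates $w$. We write $w(x,T)=\min_{t\in T}w(x,t)$, which is $\infty$ for empty $T$. Lists may contain repetitions.

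> **procedure** REFINECENTER$(\ell,\epsilon,\delta)$
>
> *Input:* The images of the points of $P$ under $f_0,\dots,f_h$.
>
> *Output:* The indices of at most $\ell$ points of $P$.
>
> 1. Run Gonzalez' algorithm on $f_0(P)$. If the resulting radius is $0$, return its centers. Otherwise choose the unit of length so that this radius is $1/3$.
> 2. Set $T=\emptyset$, $X=P$, $\lambda=0$ and $w\equiv1$.
> 3. For $i=0,\dots,h$, with $\gamma=\gamma_i$, do the following.
>
>    (a) Extend a copy of $T$ to a list $T_i$ of length $\ell$ by repeatedly appending a point of $X$ that is farthest from the current list according to $w$. Let $\mu=\max_{x\in X}w(x,T_i)$. If $X$ is empty, take $T_i=T$ and $\mu=0$.
>
>    (b) Replace $\lambda$ by $\max\{\lambda,\mu-\gamma\}$ and set $U_i=\lambda+2\gamma$. If $i=h$, go to Step 4.
>
>    (c) Delete from $X$ every $x$ with $w(x,T)\le\lambda-\gamma$. Find a maximal $N\subseteq X$ whose $f_0$-images are pairwise more than $8\sqrt\gamma$ apart.
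>
>    (d) If $|N|>M$ and $|T|=\ell$, go to Step 4. If $|N|>M$ and $|T|<\ell$, append a uniformly random point of $N$ to $T$ and return to (c).
>
>    (e) For $x\in T$, let $\pi(x)=x$. For every other $x\in X$, choose $\pi(x)\in N$ with $\|f_0(x-\pi(x))\|\le8\sqrt\gamma$. For $x,y\in T\cup X$, with $v=x-y$ and $v'=\pi(x)-\pi(y)$, set
>    $$w(x,y)=\min\{2,\ \|f_0(v)\|-\|f_0(v')\|+\|f_{i+1}(v')\|\}.$$
> 4. Return a computed list $T_i$ with the smallest $U_i$.

Call $f_0$ *accurate* if its singular values lie in $[1-\eta,1+\eta]$ on every subspace spanned by two differences of input points. Call $f_{i+1}$ *accurate* if it is never used, or if it preserves all distances within $T\cup N$ in Step 3(e) up to a factor $1\pm\gamma_{i+1}/52$.

**Lemma 4.** *All blocks are accurate with probability at least $1-2\delta/3$.*

*Proof.* There are at most $n^4$ subspaces. For a plane with orthonormal basis $a,b$, apply Fact 1 with error $\eta/2$ to $a$, $b$ and $(a\pm b)/\sqrt2$. If all four estimates hold, the Gram matrix of $f_0(a),f_0(b)$ is within $\eta/2$ of the identity in each entry, and hence within $\eta$ in operator norm. A line needs only one vector. So $f_0$ fails with probability at most $\delta/3$.

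In Step 3(e), the set $T\cup N$ has at most $\ell+M$ points. It is independent of $f_{i+1}$, which has not been used before. By Fact 1, $f_j$ fails with probability at most $2^{j-h}\delta/6$. These bounds sum to at most $\delta/3$. ∎

Let $r$ be the optimum and $D=2r$. Fix a partition of $P$ into at most $\ell$ *optimal clusters*, each contained in a ball of radius $r$.

Suppose that $f_0$ is accurate. If the procedure returns in Step 1, its cost is $0$. Otherwise, the centers of Step 1 cover $P$ within $1/(3(1-\eta))$. Together with the farthest point, they form $\ell+1$ points at pairwise distances at least $1/(3(1+\eta))$. Hence
$$1/4\le D\le1.\tag{2}$$
Define the truncated distance $\Delta(x,y)=\min\{2,\|x-y\|\}$.

**Lemma 5.** *As long as the blocks used are accurate, the following hold in Steps 3(a)–(d) of iteration $i$.*

1. *$|w(x,y)-\Delta(x,y)|\le\gamma_i$ for all $x,y\in T\cup X$.*
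2. *$\Delta(x,T)\le\lambda$ for all $x\in P\setminus X$.*

*Consequently, $\Delta(x,T_i)\le U_i$ for all $x\in P$.*

*Proof.* The first claim is trivial for $i=0$. Consider Step 3(e) of an iteration $i<h$, where $\epsilon/16<\gamma\le1$. Each point is within $12\sqrt\gamma$ of its representative, so $\|v-v'\|\le24\sqrt\gamma$.

Before truncation, the new estimate differs from $\|v\|$ by
$$\big(\|f_0(v)\|-\|v\|\big)-\big(\|f_0(v')\|-\|v'\|\big)+\big(\|f_{i+1}(v')\|-\|v'\|\big).$$
By Lemma 3 on the span of $v$ and $v'$, this has absolute value at most
$$72\eta\sqrt\gamma+\frac\gamma{104}(\|v\|+24)\le\frac\gamma4+\frac\gamma{104}(\|v\|+24).$$
If $\|v\|\le2$, the error is at most $\gamma/2$. If $\|v\|>2$, the estimate before truncation is at least $2-\gamma/2$. In both cases, the first claim holds for $i+1$.

The second claim follows from the deletion rule, because $T$ and $\lambda$ only grow. Finally, in Step 3(b) every $x\in X$ satisfies $\Delta(x,T_i)\le\mu+\gamma\le U_i$. ∎

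**Lemma 6.** *Suppose that the blocks used so far are accurate and $U_i>D$. Then every set $N$ found in iteration $i$ has at most one point in each optimal cluster that meets $T$.*

*Proof.* Let $t\in T$ and $x\in N$ lie in an optimal cluster whose ball has center $o$. Since $x$ was not deleted, Lemma 5 gives $\|x-t\|>\lambda-2\gamma>D-4\gamma$. By the parallelogram law and (2),
$$\|x-(2o-t)\|^2=2\|x-o\|^2+2\|t-o\|^2-\|x-t\|^2\le D^2-\|x-t\|^2\le8\gamma .$$
Two such points $x$ would have $f_0$-images at distance at most $2(1+\eta)\sqrt{8\gamma}<8\sqrt\gamma$, contrary to the choice of $N$. ∎

**Theorem 3.** *A sign matrix with $O(\epsilon^{-1}\log n+\epsilon^{-2}\log(\ell/\delta))$ rows and REFINECENTER form an $(n,\ell,\epsilon,\delta)$-scheme for the Euclidean $\mathbb R^d$. The procedure uses polynomially many real arithmetic operations and does not need the matrix.*

*Proof.* The dimension is given by (1). There are $O(\log(1/\epsilon))$ iterations, and Step 3(d) makes at most $\ell$ random choices in the entire run. Thus the running time is polynomial.

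Call a random choice *bad* if the assumptions of Lemma 6 hold when it is made, but the chosen point lies in an optimal cluster that already meets $T$. Given the past, each choice is bad with probability at most $\ell/M$. By Lemma 4 and $\ell^2/M\le\delta/3$, with probability at least $1-\delta$ all blocks are accurate and no choice is bad. Assume this.

We claim that some $U_i$ is at most $(2+\epsilon)r$. We may suppose that every computed $U_i$ exceeds $D$. Then the entries of $T$ always lie in distinct optimal clusters. If $|T|=\ell$, all clusters meet $T$, and Lemma 6 gives $|N|\le\ell\le M$. So the procedure reaches iteration $h$.

Consider Step 3(a) with $X\ne\emptyset$, and append to $T_i$ a point attaining $\mu$. Two of these $\ell+1$ entries lie in the same optimal cluster, and the later one is not an entry of $T$. The successive maxima in Step 3(a) do not increase, so the estimated distance of these two entries is at least $\mu$. Lemma 5 yields $\mu-\gamma\le D$. Therefore $\lambda\le D$ throughout, and by (2),
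$$U_h\le D+2\gamma_h\le2r+\epsilon/8\le(2+\epsilon)r .$$
This proves the claim. Since $(2+\epsilon)r<2$, the truncation is irrelevant for the returned list, and Lemma 5 bounds its cost by $(2+\epsilon)r$. ∎

The identity map with Gonzalez' algorithm is a scheme of dimension $d$. Hence Theorem 1 is tight throughout its range.

## 5 Lower bounds for ℓ-center clustering in Hamming spaces

A single linear form can encode a binary vector exactly, so a lower bound for $\{0,1\}^d$ must restrict the map or count bits. We mainly consider the setting of [15]: the map is a sign matrix $R$, and the subroutine sees the images but not $R$. It returns indices for the $\ell$-center problem and a partition of the indices for the minimum-diameter problem.

We first show how to replace $R$ by a Gaussian matrix $G$ with the same number $k$ of rows.

**Lemma 7.** *A list $P$ of $n>\ell$ distinct points in $\{0,1\}^d$ can be transformed, in time polynomial in $n,d,k,1/\epsilon$, into a list $P^*$ of $n$ binary points with the following properties.*

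1. *For both problems, a $(2+\epsilon)$-approximate output for $P^*$ is $(2+2\epsilon)$-approximate for $P$.*
2. *$\mathrm{TV}(RP^*,\Phi(GP))\le0.01$, where $\Phi$ is a randomized map depending only on $n,d,k,\epsilon$.*

*Proof.* Let $b=\lceil Cnkd\rceil^2$ and $a=\lceil5b/\epsilon\rceil$. Repeat every coordinate $2a$ times. Then give each point $2b$ private coordinates, in which it alone has ones.

The cost of each output is multiplied by at least $2a$. An optimum $r\ge1$ becomes at most $2ar+4b$. The first claim follows from $(2+\epsilon)(r+2b/a)\le(2+2\epsilon)r$.

The map $\Phi$ multiplies each entry by $\sqrt{2a}$, rounds it to the nearest even integer, and adds an independent sum of $2b$ signs. Use Fact 3 to couple the sum of each group of $2a$ entries in a row of $R$ with the corresponding entry of $\sqrt{2a}\,G$. Before the sums of $2b$ signs are added, corresponding entries of $RP^*$ and $\Phi(GP)$ are even integers with expected absolute difference $O(d)$.

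By unimodality, shifting a sum of $2b$ signs by $2$ changes its distribution by $\binom{2b}b4^{-b}\le b^{-1/2}$ in TV distance. These sums are independent over the $nk$ entries. The total distance is therefore $O(nkd/\sqrt b)\le0.01$. ∎

Thus a subroutine with factor $2+\epsilon$ and success probability $0.9$ for sign matrices becomes, when composed with $\Phi$, a subroutine with factor $2+2\epsilon$ and success probability $0.89$ for Gaussian matrices.

**Theorem 4.** *Let $n\ge10$. Suppose that for every $d$ and every list of $n$ points in $\{0,1\}^d$, a subroutine finds from their images a conservative $(2+\epsilon)$-approximate 2-center solution with probability at least $0.9$.*

1. *If the map is a sign matrix with $k$ rows, not shown to the subroutine, then $k=\Omega(\epsilon^{-2}\log n)$.*
2. *If the map is any random function $f:\{0,1\}^d\to\{0,1\}^s$ independent of the input, then $s=\Omega(\epsilon^{-2}\log n)$, even if the subroutine knows $f$.*

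*Proof.* In both parts we define inputs numbered $0,\dots,n$ such that, on input $j\ge1$, the output contains $j$ with probability at least $0.8$. Some $j$ is returned on input $0$ with probability at most $2/n$. By Fact 2, the relative entropy of the observations on input $j$ to those on input $0$ is then at least $0.8\ln(n/2)-\ln2=\Omega(\log n)$. It remains to bound it from above.

(1) We pass to a Gaussian matrix by Lemma 7. Let $t=\lceil1/\epsilon\rceil$ and $t'=t+\lceil3\epsilon t\rceil\le(1+4\epsilon)t$. The points have disjoint supports of size $t$, except that in input $j\ge1$ the $j$-th support has size $t'$.

The origin and the $j$-th point give cost $t$. The $j$-th point is at distance $t+t'>(2+2\epsilon)t$ from all others, so a successful output contains it. The images are independent Gaussian vectors. By Fact 2, the relative entropy is at most $\frac k4(t'/t-1)^2\le4\epsilon^2k$.

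(2) Take $n$ blocks of $t=\lceil C\epsilon^{-2}\ln n\rceil$ coordinates and a uniformly random string $z$. Obtain $p_i$ from $z$ by flipping each bit in block $i$ with probability $\frac12$. In input $j\ge1$, use probability $\frac12+\epsilon$ for $p_j$.

With probability at least $0.9$, all distances $\mathrm{ham}(p_i,z)$ are within $\epsilon t/10$ of their means. The centers $z,p_j$ then have cost at most $(\frac12+\frac\epsilon{10})t$. The distance from $p_j$ to any other point is at least $(1+0.8\epsilon)t$, which exceeds $2+\epsilon$ times this bound. So a successful output contains $j$.

Reveal $z$ and $f$. Only the conditional distribution of $f(p_j)$ differs between inputs $j$ and $0$. In both inputs, block $j$ of $p_j$ is uniform given the other blocks of $z$, and in input $0$ it is independent of all of $z$. Hence the relative entropy equals the mutual information, on input $j$, between $f(p_j)$ and block $j$ of $z$, given $f$ and the other blocks. By Fact 4, it is at most $4\epsilon^2s\ln2$. ∎

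## 6 A lower bound for minimum-diameter ℓ-clustering in Hamming spaces

With $O(\log n)$ rows, the squared distances of the images estimate all Hamming distances within $1\pm\frac14$ with high probability. Exhaustive search then gives a $5/3$-approximate minimum-diameter clustering. We show that polynomial-time subroutines nevertheless need the dimension used in [15].

We reduce from vertex cover. Let $H=(V,E)$ be a graph without isolated vertices, and let $\tau\le|E|$ be the bound on the size of the cover. The number $\epsilon$ is small and fixed, and $o(1)$ refers to $|E|\to\infty$. Set
$$\ell=|E|+\tau,\qquad m=(3|E|)^{10},\qquad n=3|E|m=m^{1.1}.$$
Let $\rho\in(6\epsilon,12\epsilon]$ be a power of two, and let $Q$ be the least power of two that is at least $\max\{n,1/\rho\}$.

For each edge $e=uv$, there are a *middle cloud* $C_e$ and two *end clouds* $C_{e,u},C_{e,v}$, each with $m$ points. The coordinates form blocks $A_u$ of size $5Q^2$, for $u\in V$, and $B_{e,u}$ of size $2Q^2$, for $u\in e\in E$. The table gives the density of ones of a point in each block.

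| | $A_u$ | $A_v$ | $B_{e,u}$ | $B_{e,v}$ | other blocks |
|---|---|---|---|---|---|
| $C_{e,u}$ | 1 | 0 | $\ast$ | 1 | 0 |
| $C_e$ | $\ast$ | $\ast$ | 1 | 1 | 0 |
| $C_{e,v}$ | 0 | 1 | 1 | $\ast$ | 0 |

A *slot* is a point together with a block in which it has a star. In the input $P_0$, every slot has density $\frac12$. This is the only input that the reduction constructs.

For the analysis, let $W$ be a vertex cover of size at most $\tau$. In the random input $P_W$, each slot is *marked* independently with probability $q=m^{-3/4}$. A marked slot in $A_u$ or $B_{e,u}$ has density $\frac12-\rho$ if $u\in W$, and $\frac12+\rho$ otherwise. Unmarked slots keep density $\frac12$.

To realize the densities, view each block as five or two copies of $\mathbb F_Q^2$, and give the points distinct labels $\xi\in\mathbb F_Q$. A point of density $p$ has a one at $(\alpha,\beta)$ if and only if $\alpha+\beta\xi$ belongs to a fixed set of $pQ$ field elements. The bits of two points at a random position of a block are then independent. In particular, points of densities $p,p'$ differ on a fraction $p(1-p')+p'(1-p)$ of the block.

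In units of $Q^2$, points without marks have the following distances, where $e'\ne e$.

| clouds | distance |
|---|---|
| the same cloud | 1 or 5 |
| $C_{e,u}$ and $C_e$, or $C_{e,u}$ and $C_{e',u}$ | 6 |
| $C_{e,u}$ and $C_{e,v}$, or $C_{e,u}$ and $C_{e'}$ with $u\in e'$ | 12 |
| all other pairs | at least 15.5 |

Given a partition into at most $\ell$ clusters, the *home* of a cloud is the first cluster containing the largest number of its points. The partition is *legal* if any two clouds with the same home are at distance $6$ in this table.

**Lemma 8.** *If a legal partition exists, then $H$ has a vertex cover of size at most $\tau$.*

*Proof.* The middle clouds have $|E|$ distinct homes. At most one end cloud of an edge $e$ shares the home of $C_e$, and neither shares the home of another middle cloud. So some end cloud $C_{e,u}$ has its home among the at most $\tau$ remaining clusters. End clouds with the same home have the same vertex $u$. These vertices form the cover. ∎

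Call a cloud *fully represented* if its points in its home include a point without marks and, for each of its starred blocks, a point marked in that block only.

**Lemma 9.** *For every marking, $P_W$ has optimum at most $6$. A $(2+2\epsilon)$-approximate partition of $P_W$ in which all clouds are fully represented is legal.*

*Proof.* For each $u\in W$, form a cluster from all clouds $C_{e,u}$. For each edge $e$, form a cluster from $C_e$ and the end cloud $C_{e,u}$ with $u\notin W$, if there is one. This gives at most $\ell$ clusters.

Every mark moves the density of its slot towards the common density, $0$ or $1$, of the other clouds of the cluster, if there are any. Two slots in the same block are never moved in opposite directions, so they differ on at most half of the block. Hence all diameters are at most $6$.

For the second claim, the permitted diameter is at most $12+12\epsilon<\min\{12+2\rho,\ 15.5\}$. Points without marks exclude a common home for clouds at distance at least $15.5$. Suppose that two clouds at distance $12$ share a home. We choose in that home a point with a single mark from one cloud, as follows, and a point without marks from the other.

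- For $C_{e,u}$ and $C_{e,v}$, we may assume $u\in W$. A point of $C_{e,u}$ marked in $B_{e,u}$ gives distance $12+2\rho$.
- For $C_{e,u}$ and $C_{e'}$ with $u\notin W$, a point of $C_{e,u}$ marked in $B_{e,u}$ gives distance $12+2\rho$.
- For $C_{e,u}$ and $C_{e'}$ with $u\in W$, a point of $C_{e'}$ marked only in $A_u$ gives distance $12+5\rho$.

Each case contradicts the bound on the diameter. ∎

**Lemma 10.** *Let $\epsilon\le c$, and let $G$ be a Gaussian matrix with $k\le c\,\epsilon^{-2}\ln n$ rows. Then $\mathrm{TV}(GP_W,GP_0)=o(1)$. Moreover, in any partition into at most $\ell$ clusters computed from $GP_W$, all clouds are fully represented with probability $1-o(1)$.*

*Proof.* For a block $B$ and a slot $(x,B)$, put
$$Z_B=G\mathbf 1_B/\sqrt{|B|},\qquad Y_{x,B}=G(2x_B-\mathbf 1_B)/\sqrt{|B|},$$
where $x_B$ equals $x$ on $B$ and vanishes elsewhere. The images are fixed linear combinations of these vectors, with coefficients independent of the marks. We may therefore reveal all of them.

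Let $\theta=2\rho$. We have $2x_B-\mathbf 1_B=\vartheta\mathbf 1_B+y$, where $\vartheta=0$ for an unmarked slot and $\vartheta=\pm\theta$ for a marked one, with the sign determined by $B$ and $W$. By pairwise independence of the bits, the vectors $y$ of all slots and the vectors $\mathbf 1_B$ are mutually orthogonal. Hence
$$Y_{x,B}=\vartheta Z_B+\sqrt{1-\vartheta^2}\,Z'_{x,B},$$
where all $Z_B$ and $Z'_{x,B}$ are independent standard Gaussian vectors in $\mathbb R^k$.

Given $Z=Z_B$, the likelihood ratio $L$ of a marked slot to an unmarked one satisfies
$$\ln L=\sum_{j=1}^k\left(-\frac12\ln(1-\theta^2)+\frac{\pm2\theta Z_jY_j-\theta^2(Z_j^2+Y_j^2)}{2(1-\theta^2)}\right).\tag{3}$$
For an unmarked slot, Gaussian integration over $Y$ and $Z$ gives $\mathbb EL^2=(1-\theta^2)^{-k}\le m^{0.1}$. Given all $Z_B$, the at most $2n$ slots are independent, and each has likelihood ratio $1+q(L-1)$ relative to $P_0$. Applying $\mathrm{KL}\le\chi^2$ to each slot bounds the total relative entropy by $2nq^2m^{0.1}=2m^{-0.3}$. This proves the first claim.

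Whether or not a slot is marked, the summands in (3) are independent, with mean $O(\theta^2)$ and subexponential norm $O(\theta)$. For small enough $c$, Bernstein's inequality gives
$$\Pr[\,|\ln L|>0.1\ln m\,]\le2\exp\Big(-\Omega\Big(\min\Big\{\frac{\ln^2m}{\theta^2k},\frac{\ln m}\theta\Big\}\Big)\Big)\le m^{-2}.$$
So with probability $1-o(1)$, all slots have $m^{-0.1}\le L\le m^{0.1}$.

Condition on such values of all revealed vectors and on the coins of the algorithm. This fixes the partition. The marks remain independent, and each is present with probability
$$\frac{qL}{1-q+qL}\in\big[\tfrac12m^{-0.85},\ \tfrac12\big].$$
Each cloud has at least $m/\ell\ge m^{0.9}$ points in its home. Each of them independently has a given required pattern of marks with probability at least $\frac14m^{-0.85}$. The pattern is thus missing with probability at most $\exp(-m^{0.05}/4)$. A union bound over the $O(|E|)$ requirements completes the proof. ∎

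**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\epsilon\le c$. Let $k(n)$ be computable in time polynomial in $n$, with $k(n)\le c\,\epsilon^{-2}\ln n$ for large $n$. Suppose that a randomized polynomial-time subroutine, given the images of $n$ binary points under a sign matrix with $k(n)$ rows but not the matrix, finds a $(2+\epsilon)$-approximate minimum-diameter $\ell$-clustering with probability at least $0.9$, for all inputs and all $\ell$. Then NP = RP.*

*Proof.* Given $(H,\tau)$, construct $P_0^*$ by Lemma 7, multiply it by a sign matrix, and run the subroutine. Accept if the returned partition is legal. This takes polynomial time. By Lemma 8, we never accept when $H$ has no vertex cover of size at most $\tau$.

Suppose that such a cover $W$ exists. By Lemma 7, applied to each marking, the subroutine run on $\Phi(GP_W)$ returns a $(2+2\epsilon)$-approximation for $P_W$ with probability at least $0.89$. By Lemmas 9 and 10, its partition is legal with probability at least $0.89-o(1)$.

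Legality depends only on the partition of the indices. By Lemmas 7 and 10, $\Phi(GP_W)$ is within TV distance $0.01+o(1)$ of $RP_0^*$. Hence we accept with probability at least $0.88-o(1)$, and vertex cover is in RP. ∎

## 7 Final remarks

Our bounds concern the target dimension. We do not claim that REFINECENTER is faster than the algorithms of [15], and it would be useful to implement it in $O(n\ell k)$ time.

The Euclidean saving does not extend to arbitrary numbers of outliers. With $m$ pairs as in Lemma 1, one center and $2m-2$ outliers, a conservative $(2+\epsilon)$-approximation must again identify the short pair. For large $d$, it therefore needs $\Omega(\epsilon^{-2}\log m)$ dimensions.

Of the four $(2+\epsilon)$-approximations in [15], one is not settled here. We do not know how many dimensions a polynomial-time subroutine needs for Euclidean minimum-diameter $\ell$-clustering.
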